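\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,algorithm,algorithmic,cite}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\title{Coordinate Descent for Atomic Norm Denoising:\\
A Correction and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atomic norm soft thresholding (AST) denoises a signal over a possibly
continuous dictionary. Li and Cabric proposed a coordinate descent solver
for AST. Their main theorem asserts that its cyclic form returns an
$\varepsilon$-optimal solution after finitely many iterations. This work
shows that the theorem is false as stated. On an instance with eight atoms
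in $\mathbb{R}^4$, the cyclic solver never exits and its objective stays
above $22$, however ties are broken, while the minimum is $14$. The full
conclusion is then proved, with no added hypothesis, after one line of the
solver is changed: a repeated sweep starts at the tuple whose refinement
gains most. The proof expands a square and counts steps. It uses no limits
or duality theory, and it gives an explicit iteration bound. For the
unchanged solver, a necessary and sufficient condition for termination is
given.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{tomic} norms extend $\ell_1$ regularization from finite
dictionaries to continuous ones \cite{crpw}. The corresponding denoiser,
atomic norm soft thresholding (AST) \cite{ast}, estimates parameters such
as frequencies without a grid. It is usually computed by semi-definite
programming, which is expensive for long signals.

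Li and Cabric \cite{lc} avoid this cost by keeping a list of weighted atoms.
Their solver refines one entry at a time and occasionally appends a new one.
Their main result \cite[Theorem 3]{lc} states that, for every symmetric
atomic set, every observation and every $\varepsilon>0$, the cyclic solver
returns in finitely many iterations a list whose objective is within
$\varepsilon$ of the global minimum.

That statement is false, so no proof of it can be given. This work provides
the following in its place:
\begin{itemize}
\item A short proof of the same conclusion, under the same hypotheses, when
one index in the solver is chosen greedily (Theorem~\ref{thm:main}). Greedy
selection is mentioned as an option in \cite{lc}, but is not analyzed there.
\item A proof that the unchanged solver exits, with the claimed accuracy,
exactly when the steps of its residual tend to zero
(Theorem~\ref{thm:cyclic}).
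\item A counterexample to the original statement that can be checked by hand
(Theorem~\ref{thm:counter}).
\end{itemize}

Section II gives background, and Section III derives the optimality
certificate. Convergence is proved in Section IV, and the counterexample is
in Section V. Sections VI and VII contain open questions and the conclusion.

\textit{Notations:} Vectors are bold and lie in a finite-dimensional space
with a real inner product $\ip{\cdot}{\cdot}$ and induced norm $\|\cdot\|$.
On $\mathbb{C}^N$, $\ip{\m{u}}{\m{v}}=\mathrm{Re}(\m{u}^{\mathrm H}\m{v})$.
The standard basis vectors are $\m{e}_m$.

\section{Preliminaries and Related Work}
Fix an observation $\m{y}$, a parameter $\zeta>0$ and an atomic set
$\A=-\A$. The atomic norm $\|\m{x}\|_\A$ is the infimum of $\sum_j c_j$ over
finite decompositions $\m{x}=\sum_j c_j\m{a}_j$ with $c_j\ge0$ and
$\m{a}_j\in\A$. AST is the problem
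\begin{equation}\label{eq:ast}
\underset{\m{x}}{\mathrm{Minimize}}\quad
\|\m{x}\|_\A+\frac{\zeta}{2}\|\m{y}-\m{x}\|^2 .
\end{equation}
For a list $\cS$ of tuples $(c_1,\m{a}_1),\dots,(c_L,\m{a}_L)$ with weights
$c_j\ge0$ and atoms $\m{a}_j\in\A$, write
\[
C=\sum_j c_j,\qquad \m{x}=\sum_j c_j\m{a}_j,\qquad \m{r}=\m{y}-\m{x}.
\]
The mixed-integer formulation of \cite{lc} is
\begin{equation}\label{eq:mixed}
\underset{\cS}{\mathrm{Minimize}}\quad
h(\cS)=C+\frac{\zeta}{2}\|\m{r}\|^2 ,
\end{equation}
where the length $L$ is free. Its infimum is denoted by $h^*$.

Every atom has $\|\m{a}\|_\A\le1$. Hence $\A$ is bounded whenever
$\|\cdot\|_\A$ is a norm on the span of $\A$, and the body of this paper
takes $\A$ to be bounded. Since \cite[Theorem 3]{lc} does not explicitly
exclude the degenerate unbounded case, the appendix treats that case too.

Cyclic refinement of continuous atoms also appears in Newtonized orthogonal
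matching pursuit \cite{nomp}. Powell \cite{powell} showed that exact cyclic
minimization of a non-convex function of three variables can approach a loop
of non-stationary points. Hansen, Fleury and Rao \cite{superfast} noted this
danger in line spectral estimation. The example in Section V is inspired by
Powell's. Its new feature is that the loop occurs within (\ref{eq:mixed}) and
is reached from the solver's own empty initialization. Updating the block
that gains most is a known remedy, called maximum block improvement by Chen,
He, Li and Zhang \cite{mbi}.

The closest precedent for the proof below is the lifted coordinate descent of
Dud\'ik, Harchaoui and Malick \cite{dudik}. They also use two approximate
optimality conditions and count new atoms by a fixed decrease, as in
Lemma~\ref{lem:gain}(i), but they enforce the second condition with an inner
solver. Conditional gradient methods \cite{gcg,adcg} have better rates than
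the one proved here. They rescale or re-optimize all weights together, which
the solver of \cite{lc} never does. No result from these works is used below.

\section{Optimality and Equivalence of the Two AST Formulations}
The solver measures a list by the quantity
\begin{equation}\label{eq:gap}
G(\cS)=C-\zeta\ip{\m{r}}{\m{x}}
=\sum_j c_j\bigl(1-\zeta\ip{\m{r}}{\m{a}_j}\bigr).
\end{equation}
The following lemma is the usual duality gap bound, obtained directly.

\begin{lemma}\label{lem:cert}
If $\zeta\ip{\m{r}}{\m{a}}\le1$ for all $\m{a}\in\A$, then
$h(\cS)\le h^*+G(\cS)$.
\end{lemma}
\begin{IEEEproof}
Let $\cT$ be any list of tuples $(d_l,\m{b}_l)$, and let
$\m{z}=\sum_l d_l\m{b}_l$. Expanding
$\|\m{y}-\m{z}\|^2=\|\m{r}-(\m{z}-\m{x})\|^2$ gives
\begin{equation}\label{eq:identity}
\begin{split}
h(\cT)-h(\cS)+G(\cS)
={}&\sum_l d_l\bigl(1-\zeta\ip{\m{r}}{\m{b}_l}\bigr)\\
&+\frac{\zeta}{2}\|\m{z}-\m{x}\|^2 .
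\end{split}
\end{equation}
The right side is nonnegative.
\end{IEEEproof}

The same identity recovers \cite[Theorems 1 and 2]{lc}, which correspond to
the optimality conditions in \cite[Lemma 1]{ast}. They are not needed for the
convergence proof.

\begin{theorem}\label{thm:equiv}
Problems (\ref{eq:ast}) and (\ref{eq:mixed}) have the same infimum. If $\cS$
solves (\ref{eq:mixed}), then $\m{x}$ solves (\ref{eq:ast}) and
$C=\|\m{x}\|_\A$. A list solves (\ref{eq:mixed}) if and only if $G(\cS)=0$
and $\zeta\ip{\m{r}}{\m{a}}\le1$ for all $\m{a}\in\A$.
\end{theorem}
\begin{IEEEproof}
The infimum of $h$ over lists with a given sum $\m{x}$ is the objective of
(\ref{eq:ast}). This proves the first two claims. The two conditions are
sufficient by Lemma~\ref{lem:cert}. By (\ref{eq:identity}), multiplying all
weights by $1+\tau$ changes $h$ by $\tau G(\cS)+O(\tau^2)$, and appending
$(t,\m{a})$ changes it by $t(1-\zeta\ip{\m{r}}{\m{a}})+O(t^2)$. Small $\tau$
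of either sign and small $t>0$ show that they are necessary.
\end{IEEEproof}

\section{Convergence of Coordinate Descent for AST}
\subsection{Descent Steps and Restart Rules}
Fix $\varepsilon>0$. For $\m{y}=\m{0}$ the solver returns the optimal empty
list at once, so assume $\m{y}\ne\m{0}$. As in \cite{lc}, set
\[
\delta=\frac{\varepsilon}{\zeta\|\m{y}\|^2+\varepsilon},\qquad
\zeta'=\frac{\zeta}{1-\delta}.
\]
The solver descends on $F(\cS)=C+\frac{\zeta'}{2}\|\m{r}\|^2$. Its initial
value $F_0=\frac{\zeta'}{2}\|\m{y}\|^2$ satisfies
$\delta F_0=\varepsilon/2$.

A \emph{projection} of $\m{u}$ is a minimizer $(c,\m{a})$ of
$c+\frac{\zeta'}{2}\|\m{u}-c\m{a}\|^2$ over $c\ge0$ and $\m{a}\in\A$. The
solver presupposes that projections exist. Ties may be broken arbitrarily.
There are two operations:
\begin{itemize}
\item \textit{Refining} tuple $j$ replaces it by a projection of
$\m{r}+c_j\m{a}_j$.
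\item \textit{Expanding} appends a projection of $\m{r}$ to the list.
\end{itemize}
Neither operation increases $F$. The decrease in $F$ is called the
\emph{gain}, and $\Delta_j$ denotes the gain that refining tuple $j$ of the
current list would give.

\begin{algorithm}[ht]
\caption{Coordinate Descent for AST}\label{alg}
\begin{algorithmic}[1]
\STATE $\cS\leftarrow$ empty list, $i\leftarrow1$
\LOOP
\IF{$i\le L$}
\STATE Refine tuple $i$
\STATE Delete it if its weight is $0$; otherwise $i\leftarrow i+1$
\ELSIF{$|G(\cS)|>\varepsilon$}
\STATE Restart: $i\leftarrow
\begin{cases}
1&\text{(cyclic rule)}\\
\mathrm{argmax}_j\,\Delta_j&\text{(greedy rule)}
\end{cases}$
\ELSIF{$\zeta\ip{\m{r}}{\m{a}}>1$ for some $\m{a}\in\A$}
\STATE Expand, $i\leftarrow1$
\ELSE
\STATE Exit and return $\cS$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

With the cyclic rule, Algorithm~\ref{alg} is \cite[Algorithm 1]{lc} without
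its iteration cap, which only truncates a run. The greedy rule changes line
22 of that algorithm and nothing else. An \emph{iteration} is one pass
through the loop, and a \emph{sweep} is a maximal run of consecutive
refinements.

\subsection{Finite Termination with the Greedy Rule}
Let $R$ bound the norms of the atoms, enlarged if necessary so that
$\zeta R\|\m{y}\|\ge1$. Put
\[
\eta=\frac{\delta^2}{2\zeta'R^2},\qquad
M=\frac{F_0}{\eta}=\Bigl(\frac{\zeta'R\|\m{y}\|}{\delta}\Bigr)^2 .
\]
The key fact is that each obstacle to exit makes a gain of $\eta$ available.

\begin{lemma}\label{lem:gain}
Suppose $F(\cS)\le F_0$.
(i) If $\zeta\ip{\m{r}}{\m{a}}>1$ for some $\m{a}\in\A$, then expanding gains
at least $\eta$.
(ii) If $|G(\cS)|>\varepsilon$, then $\sum_j\Delta_j\ge\eta$.
\end{lemma}
\begin{IEEEproof}
Adding $t$ to the weight of an atom $\m{a}$, old or new, changes $F$ by
\begin{equation}\label{eq:step}
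t\bigl(1-\zeta'\ip{\m{r}}{\m{a}}\bigr)+\frac{\zeta'}{2}t^2\|\m{a}\|^2 .
\end{equation}
A projection does at least as well as any such move that leaves the weight
nonnegative. Let $s=\delta/(\zeta'R^2)$, so that
$-\delta s+\frac{\zeta'}{2}s^2R^2=-\eta$.

(i) Here $\zeta'\ip{\m{r}}{\m{a}}>1/(1-\delta)>1+\delta$. Take $t=s$ in
(\ref{eq:step}).

(ii) Let $g=\sum_j c_j(1-\zeta'\ip{\m{r}}{\m{a}_j})$. Then
$G(\cS)=\delta C+(1-\delta)g$ and $0\le\delta C\le\delta F_0=\varepsilon/2$.
Therefore
\begin{equation}\label{eq:g}
|g|>\varepsilon/2=\delta F_0 .
\end{equation}
Choose $\tau$ with sign opposite to $g$ and
\[
|\tau|=\frac{s}{F_0}=\frac{2\delta(1-\delta)^2}{(\zeta R\|\m{y}\|)^2}<1 .
\]
Apply (\ref{eq:step}) to each tuple of $\cS$ separately, with $t=\tau c_j$,
and add the results:
\begin{equation}\label{eq:sum}
-\sum_j\Delta_j\le\tau g+\frac{\zeta'}{2}\tau^2\sum_j\|c_j\m{a}_j\|^2 .
\end{equation}
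Since $\sum_j c_j^2\le C^2\le F_0^2$, the right side is at most
$-\delta s+\frac{\zeta'}{2}s^2R^2=-\eta$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
With the greedy rule, Algorithm~\ref{alg} exits within $(M+1)^3$ iterations.
It returns a list of at most $M$ tuples with $h(\cS)\le h^*+\varepsilon$.
\end{theorem}
\begin{IEEEproof}
As $F\ge0$, the gains of a run add up to at most $F_0=M\eta$. By
Lemma~\ref{lem:gain}(i) there are at most $M$ expansions, so $L\le M$
throughout. By Lemma~\ref{lem:gain}(ii), the refinement following a restart
gains at least $\eta/M$, so there are at most $M^2$ restarts. Each expansion
or restart is followed by a sweep of at most $M$ refinements. The run
therefore has at most $(M+M^2)(M+1)+1\le(M+1)^3$ iterations. At exit,
Lemma~\ref{lem:cert} applies with $G(\cS)\le\varepsilon$.
\end{IEEEproof}

\begin{remark}
The proof of Lemma~\ref{lem:gain}(ii) changes only weights. It is therefore
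enough to restart at the tuple that gains most when its weight alone is
re-optimized. By (\ref{eq:step}), this tuple is found from $O(L)$ inner
products, with no projection. One may also restart at a uniformly random
index. The conditional expected gain is then at least $\eta/M$, so the
solver exits almost surely, after at most $(M+1)^3$ iterations in
expectation.
\end{remark}

\subsection{Termination with the Cyclic Rule}
For the unchanged solver, the following is true. Let $\m{r}_k$ be the
residual after iteration $k$, held constant after exit.

\begin{theorem}\label{thm:cyclic}
With the cyclic rule, Algorithm~\ref{alg} exits if and only if
$\m{r}_{k+1}-\m{r}_k\to\m{0}$. If it exits, then
$h(\cS)\le h^*+\varepsilon$.
\end{theorem}
\begin{IEEEproof}
If the solver exits, the residual is eventually constant and
Lemma~\ref{lem:cert} applies. Suppose it does not exit. There are still at
most $M$ expansions and $L\le M$, so there are infinitely many restarts.

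At a restart, every tuple was refined in the sweep just completed. Let
$\m{r}^{(j)}$ be the residual immediately after tuple $j$ was refined. Its
weight $c_j>0$ was then optimal, so (\ref{eq:step}) gives
$\zeta'\ip{\m{r}^{(j)}}{\m{a}_j}=1$. By (\ref{eq:g}),
\begin{align*}
\delta F_0&<\zeta'\Bigl|\sum_j c_j\ip{\m{r}^{(j)}-\m{r}}{\m{a}_j}\Bigr|\\
&\le\zeta'RF_0\max_j\|\m{r}^{(j)}-\m{r}\| .
\end{align*}
Each of these infinitely many sweeps thus contains an iteration that moves
the residual by more than $\delta/(\zeta'RM)$.
\end{IEEEproof}

\section{A Counterexample for the Cyclic Rule}
This section shows that the residual can indeed keep moving. In
$\mathbb{R}^4$, with indices modulo $4$, let
\begin{equation}\label{eq:instance}
\begin{gathered}
\m{b}_m=2\m{e}_m-\m{e}_{m+1},\qquad
\A=\{\pm\m{b}_1,\dots,\pm\m{b}_4\},\\
\m{y}=(4,4,4,4),\qquad\zeta=1 .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:counter}
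Instance (\ref{eq:instance}) has $h^*=14$. For every $0<\varepsilon\le1$ and
every way of breaking ties, Algorithm~\ref{alg} with the cyclic rule never
exits, and all its iterates have $h(\cS)>22$. Hence \cite[Theorem 3]{lc}
fails for every choice of the iteration cap.
\end{theorem}
\begin{IEEEproof}
The relevant inner products are
\begin{gather*}
\ip{\m{y}}{\m{b}_m}=4,\qquad \|\m{b}_m\|^2=5,\\
\ip{\m{b}_m}{\m{b}_{m\pm1}}=-2,\qquad \ip{\m{b}_m}{\m{b}_{m+2}}=0 .
\end{gather*}
The four tuples $(3,\m{b}_m)$ leave the residual $(1,1,1,1)$, whose inner
product with each $\m{b}_m$ is $1$. They are optimal by
Lemma~\ref{lem:cert}, so $h^*=12+2=14$.

\emph{Projections.} Here $\delta=\varepsilon/(64+\varepsilon)\le1/65$ and
$1/\zeta'=1-\delta$. All atoms have equal norm. A projection of $\m{u}$
therefore selects an atom maximizing $\ip{\m{u}}{\m{a}}$ and gives it the
weight $(\ip{\m{u}}{\m{a}}-1+\delta)/5$, provided this is positive. Define
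\begin{equation}\label{eq:t}
t_0=0,\qquad 5t_{n+1}=3+\delta+2t_n .
\end{equation}
Then $t_n=(1+\delta/3)(1-(2/5)^n)$ is strictly increasing, with $t_n<1.01$
and $t_2>0.8$. Three kinds of input occur, where $\sigma=\pm1$:
\begin{itemize}
\item[(a)] The projections of $\m{y}$ are the four tuples $(t_1,\m{b}_m)$.
\item[(b)] For $n\ge1$, the projections of $\m{y}-t_n\m{b}_m$ are the two
tuples $(t_{n+1},\m{b}_{m\pm1})$.
\item[(c)] For $n\ge2$, the only projection of
$\m{y}-t_{n-1}\m{b}_{m-\sigma}-t_n\m{b}_m$ is $(t_{n+1},\m{b}_{m+\sigma})$.
\end{itemize}
To verify all three, let $\m{u}=\m{y}-p\m{b}_{m-\sigma}-q\m{b}_m$ with
$0\le p\le q<1.01$. Then
\begin{align*}
\ip{\m{u}}{\m{b}_{m+\sigma}}&=4+2q,&
\ip{\m{u}}{\m{b}_{m-\sigma}}&=4+2q-5p,\\
\ip{\m{u}}{\m{b}_{m+2}}&=4+2p,&
\ip{\m{u}}{\m{b}_m}&=4+2p-5q .
\end{align*}
All four values exceed $-2$, so no atom $-\m{b}_l$ is selected. The maximum
is $4+2q$. The cases $p=q=0$, $p=0<q$ and $0<p<q$ give (a), (b) and (c).

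\emph{The run.} By (a), a list of length one is always of the form
$(t_1,\m{b}_m)$. By (b), the second expansion produces a list of the form
\[
(t_{n-1},\m{b}_{m-\sigma}),\ (t_n,\m{b}_m),\qquad n\ge2 .
\]
Two applications of (b) show that a sweep preserves this form, with $n$
increased by $2$ and possibly different $m$ and $\sigma$. If a third
expansion occurs, by (c) it produces
\begin{equation}\label{eq:three}
(t_{n-1},\m{b}_{m-\sigma}),\ (t_n,\m{b}_m),\ (t_{n+1},\m{b}_{m+\sigma}).
\end{equation}
By (c) again, the next sweep replaces these tuples in turn by
\[
(t_{n+2},\m{b}_{m+2\sigma}),\ (t_{n+3},\m{b}_{m+3\sigma}),\
(t_{n+4},\m{b}_{m+4\sigma}).
\]
This list is again of the form (\ref{eq:three}).

By (\ref{eq:t}), the inner products of the residual of (\ref{eq:three}) with
its three atoms are, in order,
\[
1-\delta+5(t_{n+1}-t_{n-1}),\quad 1-\delta+2t_{n+1},\quad 1-\delta .
\]
Substituting in (\ref{eq:gap}) gives
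\[
G(\cS)\le\delta C-2t_nt_{n+1}<\frac{4}{65}-1.28<-1 .
\]
Every sweep over three tuples is thus followed by a restart, and a fourth
tuple is never added.

\emph{The objective.} Every iterate has at most three tuples, each of the
form $(t_n,\m{b}_m)$. Hence $C<3.03$ and $\ip{\m{y}}{\m{x}}=4C$, so
\[
h(\cS)=32-3C+\tfrac12\|\m{x}\|^2>22 .
\]
An exit would give $h(\cS)\le15$ by Lemma~\ref{lem:cert}, so none occurs.
\end{IEEEproof}

\begin{remark}
The third expansion does occur. With two tuples,
$G(\cS)=\delta C-5t_{n-1}(t_{n+1}-t_{n-1})$, where $\delta C<\varepsilon/2$
and the second term tends to zero. The example therefore locates the error
in \cite{lc}. The proof there infers from the convergence of $F$ that every
tuple becomes stationary. In (\ref{eq:three}) each tuple is optimal when it
is refined, and $F$ converges. Yet after every sweep the derivative of $F$ in
the middle weight is $-2\zeta't_{n+1}<-1.6$.
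\end{remark}

\section{Discussion and Future Works}
The argument in \cite{lc} follows three sequences to their limits, then
invokes the equivalence of the two formulations and the dual of AST. The
proof of Theorem~\ref{thm:main} needs only the quadratic expansions
(\ref{eq:identity}) and (\ref{eq:step}). It uses neither the symmetry of
$\A$ nor the dimension of the space. It also shows why the restart index
matters. At every restart some tuple offers a definite gain, but the cyclic
rule may move another atom first and lose that gain.

Two questions remain. First, the bound $(M+1)^3$ is of order
$\varepsilon^{-6}$ for fixed data, and no attempt was made to optimize it.
Second, the counterexample uses a finite dictionary and a highly symmetric
observation. It does not decide whether the cyclic rule can fail for complex
exponential atoms or for generic observations, and it does not contradict the
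experiments in \cite{lc}.

\section{Conclusion}
Cyclic coordinate descent for AST can remain far from the minimum forever.
Choosing the restart index greedily restores the finite termination and the
accuracy asserted in \cite{lc}. The proof is a count of guaranteed decreases
in the objective.

\appendices
\section{Unbounded Atomic Sets}
Let $\A$ be arbitrary. Assume, as \cite{lc} does implicitly, that projections
exist and that (\ref{eq:mixed}) has a minimizer $\cT$. The claim is that,
with the greedy rule, some iterate has $h(\cS)\le h^*+\varepsilon$. The
solver then returns such a list for a suitable finite iteration cap, which is
the conclusion of \cite[Theorem 3]{lc}.

Suppose that no iterate does. By Lemma~\ref{lem:cert} the solver never exits.
Define $R$, $\eta$ and $M$ using only the finitely many atoms of $\cT$. At an
expansion $G(\cS)\le\varepsilon$, so the left side of (\ref{eq:identity}) is
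negative and some atom $\m{b}$ of $\cT$ has $\zeta\ip{\m{r}}{\m{b}}>1$. The
proof of Lemma~\ref{lem:gain}(i), applied to $\m{b}$, gives a gain of at
least $\eta$. Hence there are at most $M$ expansions and $L\le M$. From some
point on, restarts are at most $M+1$ iterations apart.

It remains to control $W=\sum_j\|c_j\m{a}_j\|$. For an input $\m{u}$, put
\[
p=\max\Bigl\{0,\ \sup_{\m{a}\in\A\setminus\{\m{0}\}}
\frac{\ip{\m{u}}{\m{a}}-1/\zeta'}{\|\m{a}\|}\Bigr\}\le\|\m{u}\| .
\]
A tuple with $\|c\m{a}\|=\rho$ satisfies
\[
c+\frac{\zeta'}{2}\|\m{u}-c\m{a}\|^2
\ge\frac{\zeta'}{2}\bigl(\|\m{u}\|^2-p^2+(\rho-p)^2\bigr),
\]
and the infimum of the left side over all tuples is
$\frac{\zeta'}{2}(\|\m{u}\|^2-p^2)$. A projection therefore has $\rho=p$, and
an iteration that changes $W$ by $d$ gains at least $\zeta'd^2/2$. The gains
total at most $F_0$, so the Cauchy--Schwarz inequality gives
$W^2\le2kF_0/\zeta'$ at iteration $k$.

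Inequality (\ref{eq:g}) does not involve $R$, and (\ref{eq:sum}) holds for
every $|\tau|\le1$. At a restart in iteration $k$, take $\tau$ with sign
opposite to $g$ and $|\tau|=\delta/(2k)$. This gives
\[
\sum_j\Delta_j\ge|\tau|\delta F_0-k\tau^2F_0=\frac{\delta^2F_0}{4k}.
\]
The next refinement gains at least $\delta^2F_0/(4kM)$. Since restarts are a
bounded number of iterations apart, these gains have an infinite sum. This
contradicts $F\ge0$.

\end{document}
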